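\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\title{Minimax Optimality of a CVaR-based Pickands Estimator under Nested Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Conditional Value-at-Risk (CVaR)-based Pickands estimator of the extreme value index $\gamma$ requires a sample of losses. In nested simulation the loss is a conditional expectation, and only unbiased noisy draws of it are available. We construct a location and scale invariant version of the estimator for this setting, assuming of the noise only that its conditional variance is bounded. A trimmed form covers every real $\gamma$. Over a Hall-type class with known second-order exponent $\beta$ and with $\gamma\in[\gamma_0,\gamma_1]$, the number of draws necessary and sufficient for accuracy $\eps$ at a fixed confidence level has order $\eps^{-2-1/\beta}$ if $\gamma_0>-1/2$, order $\eps^{-2-1/\beta}\log(1/\eps)\log\log(1/\eps)$ if $\gamma_0=-1/2$, and order $\eps^{-2-2|\gamma_0|/\beta}$ if $\gamma_0<-1/2$. The trimmed estimator attains these orders, and the lower bounds hold for all adaptive procedures based on the draws. Hence noise leaves the classical rate unchanged exactly when $\gamma_0>-1/2$. For a loss that is unbounded above and satisfies the usual second-order conditions, $n(1+o_p(1))$ draws reproduce the normal limit, variance included, of the estimator computed from $n$ exact losses.
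\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with distribution function (d.f.) $F$, and let $X_1^{(n)}\ge\dots\ge X_n^{(n)}$ be their order statistics. We write $F\in\mathscr D(G_\gamma)$ if the linearly normalized maximum converges in law to $G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\}$. The \emph{extreme value index} $\gamma$ determines how quantiles and risk measures are extrapolated beyond the data.

Pickands (1975) estimated $\gamma$ from a ratio of two spacings, and Yun (2002) allowed general spacings. Chen (2021) replaced the order statistics in this ratio by the CVaR order statistics $Y_k^{(n)}=k^{-1}\sum_{i\le k}X_i^{(n)}$, which gives
\begin{equation}\label{eq:cvarpick}
\widehat\gamma_{n,m}(u,v)=\frac1{\log v}\log\frac{Y_m^{(n)}-Y^{(n)}_{[um]}}{Y^{(n)}_{[vm]}-Y^{(n)}_{[uvm]}},
\end{equation}
with $[x]$ the integer part of $x$. We index the estimator so that $u,v\in(0,1)$. Li and Polak (2024a) obtained its asymptotic normality for $\gamma<1/2$ and reported a much smaller variance than that of the Pickands estimator. Li and Polak (2024b) studied smoothed versions. The question behind this work is how much the estimation of $\gamma$ can gain from CVaR. When the losses are observed, the gain cannot be in the rate. Estimators based on quantiles already attain the optimal rate of Hall and Welsh (1984) and Drees (1998b); see also Segers (2005).

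CVaR has another useful property: it is an average, so unbiased errors in its terms cancel. This matters in \emph{nested simulation}, a standard way of computing portfolio risk. A scenario $Z$ is generated, and its loss $X=E(W\mid Z)$ cannot be evaluated exactly. One can only pay for conditionally independent draws of $W$. The tail of $W$ may be unrelated to that of $X$, and evaluating every scenario accurately is expensive. We ask how many draws are needed to estimate the extreme value index of $X$.

We answer this question for noise with bounded conditional variance. Its law is unknown and may depend on the scenario. Put $p=m/n$. In Hall-type models, trimmed CVaR order statistics of $n$ unobserved losses can be recovered, to within the order of their sampling error, with an average number of draws per scenario of order
\begin{equation}\label{eq:price}
\kappa_\gamma(p)=\begin{cases}
1,&\gamma>-1/2,\\
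\log(1/p)\log\log(1/p),&\gamma=-1/2,\\
p^{1+2\gamma},&\gamma<-1/2.
\end{cases}
\end{equation}
Inserting them in \eqref{eq:cvarpick} gives an estimator whose cost is minimax up to a constant factor, including the iterated logarithm (Theorem \ref{thm:minimax}). If the class contains negative indices, every allocation of draws fixed in advance is worse by a power of the accuracy. If $X$ is unbounded above and the usual second-order conditions hold, even the constant factor disappears: asymptotically one draw per scenario gives the limit law of the exact-data estimator (Theorem \ref{thm:normal}).

Nested estimation of risk measures at a \emph{fixed} level is well developed. Gordy and Juneja (2010) analysed uniform allocation, Broadie et al.\ (2011) sequential allocation, and Lan et al.\ (2010) the screening of scenarios followed by fresh sampling. The multilevel method of Giles (2008) gives the canonical cost $O(\eps^{-2})$ for piecewise linear functionals (Bujok et al., 2015) and for CVaR (Giles and Haji-Ali, 2019). Recent preprints give an efficient cross-fitted CVaR estimator (arXiv:2612.06986) and adaptive minimax costs for measures of dispersion (arXiv:2612.50848). To estimate $\gamma$ one must let the tail probability tend to zero, and the dependence of the cost on that probability becomes the main issue. In extreme value theory, Morozov (2022) gives conditions under which noisy estimates inherit the extreme value limits of the latent quantities.

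The closest results concern bandits with infinitely many arms. Carpentier and Valko (2015) found a transition at $\gamma=-1/2$ in the problem of finding a nearly best arm, with logarithmic gaps for $-1/2\le\gamma<0$. They also estimate $\gamma$, to logarithmic accuracy, by uniform sampling. Wang et al.\ (2022) found the same transition, up to logarithmic factors, for estimating a finite endpoint under Gaussian noise. The location of the transition is therefore known from search problems. A search may lose a fixed fraction of the best scenarios. An estimator of $\gamma$ must in addition remove the resulting selection bias to order $m^{-1/2}$, and we show that this costs only a constant factor. We know of no earlier rate-optimal estimator of $\gamma$ in this model.

Our construction uses several known devices: the median of means (Nemirovsky and Yudin, 1983), sequential halving (Karnin et al., 2013), separate draws for selection and evaluation (Broadie and Glasserman, 1997), multilevel sampling, and the variational formula for CVaR (Rockafellar and Uryasev, 2002).

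Section \ref{sec:cond} states the model and the regular variation conditions. Section \ref{sec:nested} constructs the nested CVaR order statistics. Section \ref{sec:main} gives the asymptotic normality and minimax results. Section \ref{sec:ex} contains examples and Section \ref{sec:conc} concludes. The proofs are in the Appendix.

\section{The Model and the Regular Variation Conditions}\label{sec:cond}

Scenarios are independent copies of $Z$. Given a scenario, its draws are independent and identically distributed, with
\begin{equation}\label{eq:model}
E(W\mid Z)=X\sim F,\qquad \mathrm{Var}(W\mid Z)\le\sigma^2,
\end{equation}
where $0<\sigma<\infty$. At each step a \emph{procedure} takes one draw, from a new scenario or from one used before. The choice may be randomized and may depend on all earlier draws. Only the draws are observed, so no structure such as smoothness of $X$ in $Z$ is available. The \emph{cost} is the number of draws.

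Throughout, $m\to\infty$ and $p=m/n\to0$. To obtain uniform results we allow the model to depend on $n$, unless it is said to be fixed.

\subsection{First-order Conditions}

Let $Q(s)=F^{-1}(1-s)$ and $h_\gamma(y)=(y^{-\gamma}-1)/\gamma$, with $h_0(y)=-\log y$. Then $F\in\mathscr D(G_\gamma)$ if and only if
\begin{equation}\label{eq:first}
\lim_{s\to0}\frac{Q(ys)-Q(s)}{a(1/s)}=h_\gamma(y),\qquad y>0,
\end{equation}
for a positive function $a$, which is regularly varying with index $\gamma$. We measure the local scale by the spacing
\[
d(s)=Q(0.9s)-Q(s).
\]

\begin{condition}\label{c:doubling}
There are $K\ge1$ and an integer $j_0\ge3$, not depending on $n$, such that $0<d(s')\le Kd(s)$ whenever $s,s'\le2^{2-j_0}$ and $s/2\le s'\le2s$.
\end{condition}

For untrimmed CVaR we also need
\begin{equation}\label{eq:moment}
E\big[(X-Q(2p))_+^2\big]=O\big(p\,d(p)^2\big).
\end{equation}

\subsection{Second-order Conditions}

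The next condition takes the place of a density assumption. It allows small atoms.

\begin{condition}\label{c:linear}
For each $t_0\in(0,1)$ there is $K'$ such that, for all large $n$,
\[
\frac{|t-t'|}{K'}\le\frac{|Q(tp)-Q(t'p)|}{d(p)}\le K'|t-t'|
\]
whenever $t,t'\in[t_0,2]$ and $|t-t'|\ge m^{-1/3}$.
\end{condition}

We use it in two settings. The first is the usual one for asymptotic normality.

\begin{condition}\label{c:second}
The model is fixed and satisfies \eqref{eq:first}. There is a function $A(t)\to0$, of constant sign, such that
\[
\frac1{A(1/s)}\left\{\frac{Q(ys)-Q(s)}{a(1/s)}-h_\gamma(y)\right\}
\]
converges as $s\to0$, for all $y>0$, to a function that is not a multiple of $h_\gamma$. Moreover, $\sqrt m\,A(n/m)\to0$.
\end{condition}

The second is a Hall-type class. Fix $\gamma_0<\gamma_1$, $\beta>0$, $L>1$ and $\sigma>0$. Let $\mathcal M$ consist of all models \eqref{eq:model} such that, for some $\gamma\in[\gamma_0,\gamma_1]$ and $c\in[1/L,L]$,
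\begin{equation}\label{eq:hall}
\big|Q(ys)-Q(s)-c\,s^{-\gamma}h_\gamma(y)\big|\le Ls^{\beta-\gamma},\qquad 0<s\le1/L,\quad \tfrac12\le y\le1.
\end{equation}
Here $\gamma$ is the extreme value index of $F$, and $-\beta$ plays the role of the second-order parameter $\rho$.

\begin{lemma}\label{lem:cond}
(i) A fixed $F\in\mathscr D(G_\gamma)$ satisfies Condition \ref{c:doubling}, and also \eqref{eq:moment} if $\gamma<1/2$. Condition \ref{c:second} implies Condition \ref{c:linear}.

(ii) If $\sqrt m\,p^\beta=O(1)$, every sequence of models in $\mathcal M$ satisfies Conditions \ref{c:doubling} and \ref{c:linear}, with $K$ and $j_0$ depending only on $\mathcal M$.
\end{lemma}

\section{The Nested CVaR Order Statistics}\label{sec:nested}

Fix a finite set $\mathcal T\subset(0,1]$. For $t\in\mathcal T$ we want to recover
\begin{equation}\label{eq:RU}
S(t):=[tm]\,Y^{(n)}_{[tm]}=\min_z\Big\{[tm]z+\sum_{i=1}^n(X_i-z)_+\Big\}.
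\end{equation}
Two features of this formula are useful. An error in the minimizer $z$ has only a second-order effect. Also, once we have decided whether $X_i>z$, the term $(X_i-z)_+$ is linear in $X_i$, and a wrong decision matters little when $X_i$ is close to $z$.

The procedure depends on $n$, $m$ and an \emph{effort} $\kappa\ge1$. Put $J=[\log_2(n/(4m))]$ and, for $1\le j\le J$,
\begin{equation}\label{eq:schedule}
\lambda_j=\min\{j^2,(J+1-j)^2,J\},\qquad b_j=7+2\lceil\log_2\lambda_j\rceil,\qquad \nu_j=\frac{\kappa2^j}{\lambda_jb_j}.
\end{equation}
For a given scenario and odd $b$, let $M(b,\nu)$ be the median of $b$ averages of $\lceil\nu\rceil$ draws each. Every such quantity below uses fresh draws. Ties in rankings are broken by index.

\medskip\noindent\textbf{Step 1: a pilot tournament.}
Let $m'=\lceil m^{0.6}\rceil$, $w=\lceil m^{0.45}\rceil$ and $b_j^+=b_j+2\lceil\log_2m\rceil$. Start with $n'=2^Jm'$ scenarios. In round $j=1,\dots,J$, give each remaining scenario the score $M(b_j^+,m^{0.35}\nu_j)$ and keep the upper half. Let $c_j$ be the smallest score kept.

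For $t\in\mathcal T$ put $i_t=\lceil tpn'\rceil$. Take the $2w+1$ scenarios whose descending ranks in round $J$ are $i_t-w,\dots,i_t+w$; these ranks exist for large $m$. Compute $M(b_J^+,m^{0.52}\nu_J)$ for each, and let $z_t$ be the median of the results.

\medskip\noindent\textbf{Step 2: screening at level $k\ge0$.}
For a given scenario, compute $M(b_j,4^k\nu_j)$ for $j=1,2,\dots,J$, and discard the scenario at the first $j$ for which the result is below $c_j$. If it is discarded, put $\psi_{k,t}\equiv0$. If it survives, compute $M=M(7,4^k\nu_J)$ and define the affine functions
\[
\psi_{k,t}(x)=\one\{M>z_t\}(x-z_t),\qquad t\in\mathcal T.
\]

\medskip\noindent\textbf{Step 3: removing the selection bias.}
Let $\overline W_k$ be an average of $\lceil4^k\nu_J\rceil$ further draws, and put
\[
H_{0,t}=\psi_{0,t}(\overline W_0),\qquad H_{k,t}=\psi_{k,t}(\overline W_k)-\psi_{k-1,t}(\overline W_k),\quad k\ge1.
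\]
The two screenings in $H_{k,t}$ are applied to the same scenario. The average $\overline W_k$ is drawn only if the scenario survives at least one screening, since otherwise $H_{k,t}=0$.

Let $k_*=\lceil\frac14\log_2m\rceil$, $n_0=n$ and $n_k=\lceil rn6^{-k}\rceil$ for $1\le k\le k_*$. We take $r=1$ except in Theorem \ref{thm:one}. For each $k$, compute $H_{k,t}$ on $n_k$ new scenarios, and set
\begin{equation}\label{eq:Shat}
\widetilde S(t)=[tm]z_t+\sum_{k=0}^{k_*}\frac n{n_k}\sum_{i=1}^{n_k}H_{k,t}^{(i)}.
\end{equation}

We call $\widetilde S(t)/[tm]$ a \emph{nested CVaR order statistic}. From now on $X_1,\dots,X_n$ are the unobserved losses of the $n$ scenarios used for $k=0$, and $S(0)=\widetilde S(0)=0$. An increasing affine transformation of the draws changes none of the decisions above, so the nested CVaR order statistics are location and scale equivariant.

With $j_0$ as in Condition \ref{c:doubling}, the effort that we require is
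\begin{equation}\label{eq:kstar}
\kappa^*=\max\left\{1,\ \max_{j_0\le j\le J}\frac{16\sigma^2\lambda_jb_j}{2^jd(2^{1-j})^2}\right\}.
\end{equation}

\begin{lemma}\label{lem:effort}
(i) Fix $F\in\mathscr D(G_\gamma)$. If $\gamma>-1/2$, then $\kappa^*=1$ for a suitable $j_0$. If $\gamma<-1/2$, then $\kappa^*\asymp p/a(1/p)^2$.

(ii) There are constants $C,C'$ such that, for all small $p$ and all models in $\mathcal M$,
\begin{equation}\label{eq:khall}
\kappa^*\le C\max_{1\le j\le J}\lambda_jb_j2^{-j(1+2\gamma)}\le C'\kappa_{\gamma_0}(p).
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:couple}
Suppose \eqref{eq:model} and Conditions \ref{c:doubling} and \ref{c:linear} hold, and let $\kappa\ge\kappa^*$. Then the cost of the procedure is $O_p(n\kappa)$, and for $s<t$ in $\mathcal T$,
\begin{equation}\label{eq:couple}
\frac{\{\widetilde S(t)-\widetilde S(s)\}-\{S(t)-S(s)\}}{d(p)\sqrt m}=O_p\big(\sqrt{\kappa^*/\kappa}\big)+o_p(1).
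\end{equation}
Under \eqref{eq:moment} this also holds for $s=0$.
\end{theorem}

In the two settings of Section \ref{sec:cond}, the denominator in \eqref{eq:couple} is the order of the sampling error of $S(t)-S(s)$.

For losses that are unbounded above we use the following \emph{one-draw variant}. Take $\kappa=1$ and $\lambda_j=j^2$ in \eqref{eq:schedule}. Begin every screening at level $0$ with a single draw, and discard the scenario at once if this draw is below $(c_1+c_J)/2$.

\begin{theorem}\label{thm:one}
Fix a model \eqref{eq:model} in which $F\in\mathscr D(G_\gamma)$ has an infinite right endpoint, and suppose Condition \ref{c:linear} holds. If $r=r_n\to0$ sufficiently slowly, depending on the model, then the one-draw variant has cost $n(1+o_p(1))$ and the left side of \eqref{eq:couple} is $o_p(1)$. If $\gamma<1/2$, this includes $s=0$.
\end{theorem}

\begin{remark}
The use of CVaR is what makes Step 3 affordable. Level $k$ costs $O(4^k\kappa)$ draws per scenario, while its variance decays like $8^{-k}$. For the indicator $\one\{X>z\}$, which defines a quantile, the same argument gives only $2^{-k}$.
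\end{remark}

\section{Asymptotic Normality and Minimax Optimality}\label{sec:main}

For a trimming fraction $\alpha\in[0,1)$, define
\begin{equation}\label{eq:est}
\widetilde Y(t)=\frac{\widetilde S(t)-\widetilde S(\alpha t)}{[tm]-[\alpha tm]},\qquad
\widetilde\gamma^{\,\alpha}_{n,m}=\frac1{\log v}\log\frac{\widetilde Y(1)-\widetilde Y(u)}{\widetilde Y(v)-\widetilde Y(uv)}.
\end{equation}
Here $\mathcal T$ consists of the positive arguments of $\widetilde S$ that occur. The estimator is set to $0$ if the logarithm is undefined. It is location and scale invariant. Let $Y(t)$ and $\widehat\gamma^{\,\alpha}_{n,m}$ be the same expressions with $S$ in place of $\widetilde S$. They require the exact losses, and $\widehat\gamma^{\,0}_{n,m}$ is the estimator \eqref{eq:cvarpick}.

With $\mathcal W$ a standard Brownian motion, put
\[
B_\alpha(t)=\frac1{(1-\alpha)t}\int_{\alpha t}^tx^{-\gamma-1}\mathcal W(x)\,dx,\qquad
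g_\alpha=\frac1{1-\alpha}\int_\alpha^1x^{-\gamma}dx,
\]
\[
\Sigma_\alpha^2=\frac{\mathrm{Var}\{B_\alpha(u)-B_\alpha(1)-v^\gamma(B_\alpha(uv)-B_\alpha(v))\}}{\{g_\alpha h_\gamma(u)\log v\}^2}.
\]

\begin{theorem}[Asymptotic Normality]\label{thm:normal}
Suppose \eqref{eq:model} and Condition \ref{c:second} hold. Let $0<\alpha<1$ and $\gamma\in\mathbb R$, or let $\alpha=0$ and $\gamma<1/2$.

(i) If $\kappa\ge\kappa^*$, then $\widetilde\gamma^{\,\alpha}_{n,m}-\gamma=O_p(m^{-1/2})$, at cost $O_p(n\kappa)$. For $\gamma>-1/2$ one may take $\kappa=1$.

(ii) If $\kappa/\kappa^*\to\infty$, however slowly, then
\[
\sqrt m\,(\widetilde\gamma^{\,\alpha}_{n,m}-\widehat\gamma^{\,\alpha}_{n,m})\xrightarrow{p}0
\qquad\text{and}\qquad
\sqrt m\,(\widetilde\gamma^{\,\alpha}_{n,m}-\gamma)\xrightarrow{d}\mathcal N(0,\Sigma_\alpha^2).
\]

(iii) If $F$ has an infinite right endpoint, the one-draw variant of Theorem \ref{thm:one} satisfies the conclusions of (ii) at cost $n(1+o_p(1))$.
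\end{theorem}

We now compare the estimator with all other procedures. Fix $\delta\in(0,1/2)$. Let $N(\eps)$ be the least $N$ for which some procedure takes at most $N$ draws and returns an estimate $\check\gamma$ with
\begin{equation}\label{eq:pac}
\sup_{\mathcal M}P(|\check\gamma-\gamma|>\eps)\le\delta.
\end{equation}

\begin{theorem}[Minimax Cost]\label{thm:minimax}
As $\eps\to0$, with constants depending only on $\mathcal M$ and $\delta$,
\[
N(\eps)\asymp\begin{cases}
\eps^{-2-1/\beta},&\gamma_0>-1/2,\\
\eps^{-2-1/\beta}\log(1/\eps)\log\log(1/\eps),&\gamma_0=-1/2,\\
\eps^{-2-2|\gamma_0|/\beta},&\gamma_0<-1/2.
\end{cases}
\]
The upper bound is attained by \eqref{eq:est} with $\alpha=u=v=1/2$ and with $n,m,\kappa$ chosen from $\eps$, $\delta$ and $\mathcal M$. The lower bound holds even if the noise is known to be $\mathcal N(0,\sigma^2)$.

If $\gamma_0<0$ and the number of draws from each scenario is fixed in advance, then \eqref{eq:pac} requires at least a constant times $\eps^{-2-(1+2|\gamma_0|)/\beta}$ draws.
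\end{theorem}

The order $\eps^{-2-1/\beta}$ is the sample size needed when the losses are observed exactly. At $\gamma_0=-1/2$, about $\log(1/p)$ rounds of screening are equally expensive. A tail scenario must survive all of them, so a typical round must have error probability near $1/\log(1/p)$. This explains the iterated logarithm. An entropy term of similar origin occurs in best-arm identification (Chen et al., 2017).

\begin{remark}
The effort can be adapted to the true index. First run the estimator tuned to $\mathcal M$ with accuracy $\exp(-\sqrt{\log(1/\eps)})$. This has negligible cost and gives $\check\gamma$ with $J|\check\gamma-\gamma|\xrightarrow{p}0$, where $J\asymp\log(1/\eps)$ refers to the main run. For the main run, take $\kappa$ equal to twice the middle term of \eqref{eq:khall}, evaluated at $\check\gamma$. Replacing $\gamma$ by $\check\gamma$ changes that term by a factor $1+o_p(1)$. Conditioning on the first run, we obtain error $O_p(\eps)$ at cost $O_p(\eps^{-2-1/\beta}\kappa_\gamma(\eps^{1/\beta}))$ for each fixed model in $\mathcal M$.
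\end{remark}

\section{Examples}\label{sec:ex}

Let $X$ be normal and let $W-X$ be an independent Student variable with three degrees of freedom. The loss has index $0$, but the average of any fixed number of draws has index $1/3$. Condition \ref{c:second} holds with $|A(t)|\asymp1/\log t$ when $m=o(\log^2n)$. By Theorem \ref{thm:normal}(iii), $n(1+o_p(1))$ draws give the same limit law as \eqref{eq:cvarpick} applied to $n$ exact losses.

Next let $X=x_0-|Z|^2$ with $Z$ standard normal in $\mathbb R^D$. This is the quadratic approximation to the loss of a delta-hedged long option position in $D$ risk factors. Here $x_0-Q(s)$ is a constant times $s^{2/D}(1+O(s^{2/D}))$, so the model lies in a class $\mathcal M$ with $\gamma_0=-2/D$ and $\beta=2/D$. The minimax costs for this class are as follows.

\begin{center}\small
\begin{tabular}{lccc}
\toprule
&Exact losses&Adaptive draws&Fixed allocation (lower bound)\\
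\midrule
$D\le3$&$\eps^{-2-D/2}$&$\eps^{-4}$&$\eps^{-4-D/2}$\\
$D=4$&$\eps^{-4}$&$\eps^{-4}\log\frac1\eps\log\log\frac1\eps$&$\eps^{-6}$\\
$D\ge5$&$\eps^{-2-D/2}$&$\eps^{-2-D/2}$&$\eps^{-4-D/2}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conc}

The CVaR-based Pickands estimator extends to losses that can only be simulated with unbiased noise of bounded variance. Its trimmed nested version has minimax cost, up to a constant, over Hall-type classes, and noise changes the order of that cost only if the class reaches $\gamma\le-1/2$. The results are asymptotic. The numerical constants in Section \ref{sec:nested} were chosen for the proofs, and we have not studied finite-sample performance. We also do not treat adaptation to an unknown $\beta$.

\appendix
\section{Proofs}

The letter $C$ denotes a constant that does not depend on $n$, on $\eps$, or on the indices $j$ and $k$. Inequalities are asserted for large $n$ or small $\eps$. After adding an independent randomization to the scenario, we may write $X=Q(\xi)$, where $\xi$ is a function of the scenario and is uniform on $(0,1)$.

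\bigskip\noindent\textbf{Proof of Lemma \ref{lem:cond}}
\begin{proof}
(i) By \eqref{eq:first}, $d(s)\sim h_\gamma(0.9)a(1/s)$. The uniform convergence theorem for regularly varying functions gives Condition \ref{c:doubling}. If $\gamma<1/2$, choose $\gamma'$ with $\max(\gamma,0)<\gamma'<1/2$. Summing Potter's bounds for $d$ along $s,0.9s,0.9^2s,\dots$ gives $Q(ys)-Q(s)\le Cd(s)y^{-\gamma'}$ for small $s$ and $0<y\le1$. This proves \eqref{eq:moment}.

The second-order relation holds locally uniformly (de Haan and Ferreira, 2006, Section 2.3 and Appendix B.3). Under Condition \ref{c:second} we therefore have, uniformly in $t,t'\in[t_0,2]$,
\begin{equation}\label{eq:local}
Q(tp)-Q(t'p)=a(1/p)\{h_\gamma(t)-h_\gamma(t')+O(m^{-1/2})\}.
\end{equation}
Since $|h_\gamma'|$ is bounded away from $0$ and $\infty$ on $[t_0,2]$, Condition \ref{c:linear} follows.

(ii) By \eqref{eq:hall}, $d(s)\asymp s^{-\gamma}$ for small $s$, uniformly over $\mathcal M$. This gives Condition \ref{c:doubling}. Since $s^{-\gamma}h_\gamma(y)=h_\gamma(ys)-h_\gamma(s)$, adding a bounded number of instances of \eqref{eq:hall} gives \eqref{eq:local} with $a(1/p)=cp^{-\gamma}$, again uniformly.
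\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:effort}}
\begin{proof}
We have $\lambda_jb_j\le C\min\{j^3,(J+1-j)^3,J\log J\}$. Put $G_j=2^{-j}d(2^{1-j})^{-2}$. In (i), $G_{j+1}/G_j\to2^{-1-2\gamma}$. If $\gamma>-1/2$, then $j^3G_j\to0$, so $\kappa^*=1$ for large $j_0$. If $\gamma<-1/2$, then $G_j/G_J$ decays geometrically in $J-j$, so $\kappa^*\asymp G_J\asymp p/a(1/p)^2$.

In (ii), $G_j\le C2^{-j(1+2\gamma)}\le C2^{-j(1+2\gamma_0)}$. Use the first, second or third bound on $\lambda_jb_j$ according as $\gamma_0$ is above, below or equal to $-1/2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:couple}}
\begin{proof}
For later use we allow any $r\in(0,1]$, and we use only the following properties of the $\lambda_j$:
\begin{equation}\label{eq:lam}
1\le\lambda_j\le j^2,\qquad \sum_{j\le J}\lambda_j^{-1}\le5.
\end{equation}

\emph{Part 1: preliminaries.}
If a median of $b$ averages is at distance at least $x$ from $X$, so are at least $(b+1)/2$ of the averages. Chebyshev's inequality and a union bound over subsets give
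\begin{equation}\label{eq:mom}
P(|M(b,\nu)-X|\ge x\mid Z)\le\Big(\frac{2\sigma}{x\sqrt\nu}\Big)^{b+1}.
\end{equation}
Write
\[
s_j=2^{-j},\quad \bar s_j=2^{-\max(j,j_0)},\quad d_j=d(2\bar s_j),\quad \eta_j=K^{-2}d_j,\quad \bar d=d(p).
\]
Note that $4p\le s_J<8p$, so $d_J\asymp\bar d$. By Condition \ref{c:doubling},
\begin{equation}\label{eq:gap}
Q(y'\bar s_j)-Q(y\bar s_j)\ge\eta_j\qquad\text{if }\tfrac12\le y\le2\text{ and }0<y'\le0.9y.
\end{equation}
By \eqref{eq:kstar},
\begin{equation}\label{eq:res}
\frac\sigma{d_j\sqrt{\nu_j}}\le\frac14\sqrt{\kappa^*/\kappa},\qquad j_0\le j\le J.
\end{equation}
For $j<j_0$ the same holds with $C$ in place of $1/4$, because $\nu_{j_0}\le C\nu_j$. Put
\[
x_*=Q(s_J/2),\qquad D_j=x_*-Q(0.7\bar s_j),\qquad \theta=\max_{j\le J}\frac\sigma{D_j\sqrt{\nu_j}}.
\]
Then $D_j\ge\eta_j$ by \eqref{eq:gap}, and $D_J\le C\bar d$ by Condition \ref{c:doubling}. Hence
\begin{equation}\label{eq:theta}
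\theta\le C\sqrt{\kappa^*/\kappa}\le C,\qquad \sigma/\sqrt{\nu_J}\le C\theta\bar d.
\end{equation}

\emph{Part 2: the tournament.}
We have $n'\le nm^{-0.4}$ and $b_j^+\le Cb_j\log m$. The rounds therefore cost at most
\[
Cn'\log m\sum_{j\le J}2^{-j}\big(b_j+m^{0.35}\kappa2^j/\lambda_j\big)\le Cn\kappa m^{-0.05}\log m.
\]
The computation of the $z_t$ costs at most $Cm^{0.97}\kappa2^J\log m$. Thus Step 1 costs $o(n\kappa)$.

We show that the following event $\mathcal E$ has probability tending to one:
\begin{gather}
c_j\le Q(0.7\bar s_j)\ \ (j\le J),\qquad c_j\ge Q(1.5s_j)\ \ (j_0<j\le J),\qquad c_1\ge Q(0.6)-\eta_1,\label{eq:ladder}\\
|z_t-Q(tp)|\le C\bar d\,m^{-0.26}\quad(t\in\mathcal T).\label{eq:z}
\end{gather}
Imagine all $J$ scores of each pilot scenario generated in advance. Call a score for round $j$ \emph{accurate} if its error is less than $\eta_j$, and a scenario \emph{reliable} if all its scores are accurate. By \eqref{eq:mom} and \eqref{eq:res}, given the scenario, a score is inaccurate with probability at most $2^{-b_j^+}\le m^{-2}\lambda_j^{-2}$. A scenario is thus unreliable with conditional probability at most $5m^{-2}$. Consider the statements:
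\begin{enumerate}
\item[(a)] more than $n's_j$ pilot scenarios are reliable and have $\xi\le1.2s_j$;
\item[(b)] fewer than $0.9n's_j$ pilot scenarios have $\xi<0.8s_j$;
\item[(c)] fewer than $0.1n's_j$ of the $2n's_j$ scores used in round $j$ are inaccurate.
\end{enumerate}
By Chebyshev's inequality each fails with probability at most $C/(n's_j)$. For (c) we condition on the scenarios and the earlier rounds. These bounds sum to $O(1/m')$, so we may assume (a)--(c) for all $j$.

Round $j$ keeps $n's_j$ scenarios. By (b) and (c), one of them has $\xi\ge0.8s_j$ and an accurate score. Hence $c_j\le Q(0.8\bar s_j)+\eta_j\le Q(0.7\bar s_j)$.

Now let $j>j_0$, and consider a scenario counted in (a). For $i<j$ we have $1.2s_j\le0.6\bar s_i$, so its score in round $i$ exceeds $Q(0.6\bar s_i)-\eta_i\ge Q(0.7\bar s_i)\ge c_i$. It therefore reaches round $j$, where its score exceeds $Q(1.2s_j)-\eta_j\ge Q(1.5s_j)$. By (a), $c_j\ge Q(1.5s_j)$. The lower bound on $c_1$ follows directly from (a). This proves \eqref{eq:ladder}.

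With probability tending to one, at least $0.4m'$ pilot scenarios have $\xi\le s_J/2$, and all such scenarios are reliable. They all reach round $J$. Let $x_i$ be the $i$th largest loss in that round. For $i\le0.4m'$ we then have $x_i=Q(\xi'_{(i)})$, where $\xi'_{(i)}$ are the increasing uniform order statistics of the whole pilot sample. Now $m'/8<pn'\le m'/4$, and
\[
\xi'_{(i)}/p=i/(pn')+O_p(m^{-0.3})\qquad\text{for }i=i_t-w,\ i_t,\ i_t+w.
\]
By Condition \ref{c:linear} and monotonicity, $x_{i_t}=Q(tp)+O_p(\bar d\,m^{-0.3})$. For the same reason, with probability tending to one, both $x_{i_t-w}-x_{i_t}$ and $x_{i_t}-x_{i_t+w}$ exceed $\bar d\,m^{-0.15}/C$.

By \eqref{eq:mom}, \eqref{eq:res} and a union bound, we may also assume that all scores in round $J$ have error at most $d_Jm^{-0.175}$, and that all values $M(b_J^+,m^{0.52}\nu_J)$ have error at most $d_Jm^{-0.26}$. An order statistic changes by no more than the largest change in the data. A scenario of rank less than $i_t-w$ therefore has loss at least $x_{i_t-w}-2d_Jm^{-0.175}>x_{i_t}$. Likewise, one of rank greater than $i_t+w$ has loss below $x_{i_t}$. So $x_{i_t}$ is the median of the $2w+1$ selected losses, and $|z_t-x_{i_t}|\le d_Jm^{-0.26}$. This proves \eqref{eq:z}.

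In the rest of the proof we condition on an outcome of Step 1 in $\mathcal E$. All bounds are uniform over such outcomes.

\emph{Part 3: one screening.}
Suppose $2^{-i}<\xi\le2^{1-i}$ and $j>\max(i,j_0)$. Then $c_j-X\ge Q(1.5s_j)-Q(2s_j)\ge d_j$. By \eqref{eq:mom} and \eqref{eq:res}, the scenario passes test $j$ with conditional probability at most $1/4$, at every level $k$. The tests are independent given the scenario, so
\begin{equation}\label{eq:alive}
P(\text{tests }1,\dots,j\text{ are passed})\le2^{-j}+\sum_{i\le j}2^{-i}4^{-(j-i-j_0)}\le C2^{-j}.
\end{equation}
The expected cost of a screening at level $k$, and hence that of $H_{k,t}$, is at most
\[
C\sum_{j\le J}2^{-j}\big(b_j+4^k\kappa2^j/\lambda_j\big)\le C4^k\kappa .
\]
The term $k=0$ of \eqref{eq:Shat} thus has expected cost at most $Cn\kappa$. The other terms have expected cost at most
\begin{equation}\label{eq:uppercost}
C\kappa\sum_{k=1}^{k_*}n_k4^k\le C\kappa(rn+\sqrt m).
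\end{equation}
This proves the assertion about the cost.

Put $\theta_k=2^{-k}\theta$. If $X\ge x_*$, failing test $j$ requires an error of at least $D_j$. When $\theta_k\le1/4$, this has probability at most $(2\theta_k)^{b_j+1}\le(2\theta_k)^8\lambda_j^{-2}$. Summing over $j$ gives
\begin{equation}\label{eq:discard}
P(\text{discarded}\mid Z)\le C\theta_k^8\qquad\text{on }\{X\ge x_*\}.
\end{equation}
When $\theta_k>1/4$ this bound is trivial.

\emph{Part 4: the error of one screening.}
Put
\[
\varphi(x)=(x-z_t)_+-(x-z_s)_+,\qquad \varphi'(x)=\one\{z_t<x\le z_s\},\qquad \psi_k=\psi_{k,t}-\psi_{k,s}.
\]
For $s=0$ take $z_0=\infty$ and $\psi_{k,0}\equiv0$. By \eqref{eq:z} and Condition \ref{c:linear}, $z_s>z_t>Q(2p)\ge x_*$. If $s>0$, then $0\le\varphi\le C\bar d$. Using this, or \eqref{eq:moment} if $s=0$, we get
\begin{equation}\label{eq:phi}
E[\varphi(X)^q\one\{X>z_t\}]\le Cp\,\bar d^{\,q},\qquad q=0,1,2.
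\end{equation}
Since $\psi_k$ is affine, we may define random variables $e_k$ and $f_k$ by
\[
\psi_k(x)=\varphi(X)+e_k+\{\varphi'(X)+f_k\}(x-X).
\]
Let $I$ be the indicator of survival. With $z$ ranging over the finite members of $\{z_s,z_t\}$,
\begin{align*}
|e_k|&\le(1-I)\varphi(X)+I\sum_z|X-z|\,\one\{|M-X|\ge|X-z|\},\\
|f_k|&\le(1-I)\one\{X>z_t\}+I\sum_z\one\{|M-X|\ge|X-z|\}.
\end{align*}
The first terms are controlled by \eqref{eq:discard} and \eqref{eq:phi}. For the others we claim that
\begin{equation}\label{eq:anti}
P(I=1,\ |X-z|\le h\bar d)\le Cp\,(h+m^{-1/3})\qquad\text{for all }h>0.
\end{equation}
For $h$ below a small constant, the set of $\xi$ with $|Q(\xi)-z|\le h\bar d$ is an interval inside $[p\min\mathcal T/2,\,2p]$. By Condition \ref{c:linear} its length is at most $p\max(2K'h,m^{-1/3})$. For larger $h$, use \eqref{eq:alive} with $j=J$. This proves \eqref{eq:anti}.

Given the scenario, $M$ is independent of $I$, and $P(|M-X|\ge x\mid Z)\le C(\theta_k\bar d/x)^8$ by \eqref{eq:mom} and \eqref{eq:theta}. Split the range of $|X-z|$ at the points $2^i\theta_k\bar d$, $i\ge0$. For $q=0,1,2$, \eqref{eq:anti} gives
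\begin{align*}
E\big[I\,|X-z|^q\one\{|M-X|\ge|X-z|\}\big]
&\le C(\theta_k\bar d)^q\sum_{i\ge0}2^{(q-8)i}p\,(2^i\theta_k+m^{-1/3})\\
&\le Cp\,(\theta_k\bar d)^q(\theta_k+m^{-1/3}).
\end{align*}
For $k\le k_*$ we have $\theta_k+m^{-1/3}\le C2^{-k}$. Therefore
\begin{equation}\label{eq:ef}
E|e_k|\le Cp\bar d\,\theta4^{-k},\qquad Ee_k^2\le Cp\bar d^{\,2}\theta^28^{-k},\qquad Ef_k^2\le Cp2^{-k}.
\end{equation}

\emph{Part 5: the sum over levels.}
Put $H_k=H_{k,t}-H_{k,s}$. Then
\begin{align*}
H_0-\varphi(X)&=e_0+\{\varphi'(X)+f_0\}(\overline W_0-X),\\
H_k&=e_k-e_{k-1}+(f_k-f_{k-1})(\overline W_k-X),\qquad k\ge1.
\end{align*}
We may regard $\overline W_k$ as always generated. Given the scenario and the screenings, $\overline W_k-X$ has mean zero and variance at most $C\theta_k^2\bar d^{\,2}$. By \eqref{eq:ef}, the expression above for level $k\ge0$ has second moment at most $Cp\bar d^{\,2}\theta^28^{-k}$. The means telescope to $Ee_{k_*}$. Since different scenarios are independent, $np=m$ and $4^{-k_*}\le m^{-1/2}$,
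\begin{align}
E\Big[\sum_{k=0}^{k_*}\frac n{n_k}\sum_{i=1}^{n_k}H_k^{(i)}-\sum_{i=1}^n\varphi(X_i)\Big]^2
&\le(nEe_{k_*})^2+\frac Cr\,m\bar d^{\,2}\theta^2\sum_{k\ge0}\Big(\frac68\Big)^k\notag\\
&\le\frac Cr\,m\bar d^{\,2}\theta^2.\label{eq:mse}
\end{align}

\emph{Part 6: the error in the minimizer.}
The function of $z$ in \eqref{eq:RU} is convex and is minimized at $X^{(n)}_{[tm]}$. It has the subgradient $[tm]-N_n(z)$, where $N_n(z)=\#\{i:X_i>z\}$. Hence
\[
0\le[tm]z_t+\sum_{i=1}^n(X_i-z_t)_+-S(t)\le\big|[tm]-N_n(z_t)\big|\,\big|z_t-X^{(n)}_{[tm]}\big|.
\]
By \eqref{eq:z} and Condition \ref{c:linear}, $P(X>z_t)=tp+O(pm^{-0.26})$, so the first factor is $O_p(m^{0.74})$. The corresponding uniform order statistic is $tp+O_p(pm^{-1/2})$, so the second factor is $O_p(\bar d\,m^{-0.26})$. The product is $O_p(\bar d\,m^{0.48})=o_p(\bar d\sqrt m)$. The same holds at $s$ if $s>0$. Together with \eqref{eq:mse} and \eqref{eq:theta}, this proves \eqref{eq:couple}.
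\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:one}}
\begin{proof}
An infinite endpoint implies $\gamma\ge0$. The choice $\lambda_j=j^2$ satisfies \eqref{eq:lam}, and $\nu_j$ no longer depends on $n$. By regular variation $d_j\sqrt{\nu_j}\to\infty$, so $\kappa^*=1$ for large $j_0$. We have $D_j\ge K^{-2}d_j$, and $D_j\to\infty$ as $n\to\infty$ for each fixed $j$. Hence $\theta\to0$.

On $\mathcal E$, $c_1$ lies in a fixed bounded interval, while $x_*\ge c_J\ge Q(1.5s_J)\to\infty$. There is thus a deterministic sequence $\omega_n\to0$ with two properties on $\mathcal E$. First, the initial draw is passed with probability at most $\omega_n$. Second, a scenario with $X\ge x_*$ fails it with conditional probability at most $4\sigma^2/(c_J-c_1)^2\le\omega_n$.

In the preceding proof, \eqref{eq:alive} and \eqref{eq:anti} remain true, and the bound \eqref{eq:discard} increases by $\omega_n$ for $k=0$ only. Hence $Ee_0^2\le Cp\bar d^{\,2}(\theta^2+\omega_n)$ and $Ef_0^2\le Cp$. Since $k_*\ge1$, the bias is unchanged. So \eqref{eq:mse} holds with $\theta^2+\omega_n$ in place of $\theta^2$. Any $r_n\to0$ with $(\theta^2+\omega_n)/r_n\to0$ gives the asserted error. For $s=0$ we use Lemma \ref{lem:cond}(i).

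After its initial draw, a scenario used for $k=0$ has expected cost at most
\[
C\sum_{j\ge1}\min(\omega_n,2^{-j})\,(b_j+2^j/j^2).
\]
This tends to zero by dominated convergence. Step 1 costs $o(n)$, and the bound \eqref{eq:uppercost} is $o(n)$. Markov's inequality completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:normal}}
\begin{proof}
We use the weighted approximation of the tail quantile process (Drees, 1998a; de Haan and Ferreira, 2006, Corollary 2.4.6). Under Condition \ref{c:second}, on a suitable probability space there are Brownian motions $\mathcal W_n$ and a function $a_0\sim a$ such that, for every small $\zeta>0$,
\[
\sup_{0<x\le1}\min(1,x^{\gamma+1/2+\zeta})\left|\sqrt m\left(\frac{X^{(n)}_{[mx]+1}-X^{(n)}_{m+1}}{a_0(n/m)}-h_\gamma(x)\right)-\frac{\mathcal W_n(x)}{x^{\gamma+1}}+\mathcal W_n(1)\right|\xrightarrow{p}0.
\]
Average over $[\alpha tm]/m<x<[tm]/m$. If $\alpha=0$, this is permitted because the reciprocal of the weight is integrable for $\gamma+\zeta<1/2$. Using $h_\gamma(tx)=x^{-\gamma}h_\gamma(t)+h_\gamma(x)$, we obtain, jointly for $t=1$ and $t=v$,
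\[
\sqrt m\left\{\frac{Y(ut)-Y(t)}{a_0(n/m)}-g_\alpha t^{-\gamma}h_\gamma(u)\right\}\xrightarrow{d}B_\alpha(ut)-B_\alpha(t).
\]
The delta method gives $\sqrt m(\widehat\gamma^{\,\alpha}_{n,m}-\gamma)\xrightarrow{d}\mathcal N(0,\Sigma_\alpha^2)$.

By Lemma \ref{lem:cond} and Theorems \ref{thm:couple} and \ref{thm:one}, $\{\widetilde Y(t)-Y(t)\}/a_0(n/m)$ is $O_p(m^{-1/2})$ in case (i) and $o_p(m^{-1/2})$ in cases (ii) and (iii). The normalized spacings have positive limits, so the same orders hold for $\widetilde\gamma^{\,\alpha}_{n,m}-\widehat\gamma^{\,\alpha}_{n,m}$. The statement about $\kappa=1$ follows from Lemma \ref{lem:effort}(i).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:minimax}}
\begin{proof}
\emph{Part 1: the upper bound.}
Take $m=\lceil\eps^{-2}\rceil$, $n=\lceil m\eps^{-1/\beta}\rceil$ and $\kappa=C'\kappa_{\gamma_0}(p)$, with $C'$ from \eqref{eq:khall}. Then $\sqrt m\,p^\beta=O(1)$, and $n\kappa$ has the asserted order. Consider any sequence $\eps\to0$ and any sequence of models in $\mathcal M$. The uniform order statistics satisfy $\max_{i\le m}|\xi_{(i)}/p-i/m|=O_p(m^{-1/2})$. By \eqref{eq:local},
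\[
Y(ut)-Y(t)=cp^{-\gamma}\{g_\alpha t^{-\gamma}h_\gamma(u)+O_p(\eps)\},\qquad t=1,v.
\]
By Theorem \ref{thm:couple} the same holds for $\widetilde Y$. So the error of \eqref{eq:est} is $O_p(\eps)$ and its cost is $O_p(n\kappa)$. The sequences were arbitrary, so both bounds are uniform over $\mathcal M$. To obtain \eqref{eq:pac}, replace $\eps$ by a small multiple of $\eps$, and stop with an arbitrary answer if the cost reaches a large multiple of $n\kappa$.

\emph{Part 2: two models.}
We perturb the tail as in the lower bounds for exact data (Hall and Welsh, 1984). Let $\gamma=\gamma_0$ if $\gamma_0\ne0$, and $\gamma=\gamma_1/2$ otherwise. Put $\gamma'=\gamma+3\eps$ and, for a number $p$ to be chosen,
\[
Q_0(s)=h_\gamma(s),\qquad
Q_1(s)=\begin{cases}h_\gamma(s),&s\ge p,\\ h_\gamma\big(p(s/p)^{\gamma'/\gamma}\big),&s<p.\end{cases}
\]
In both models the noise is $\mathcal N(0,\sigma^2)$. Model $0$ lies in $\mathcal M$. With $c'=(\gamma'/\gamma)p^{3\eps}$,
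\[
Q_1(ys)-Q_1(s)-c's^{-\gamma'}h_{\gamma'}(y)=\int_{ys}^sx^{-\gamma'-1}(x^{3\eps}-c')\one\{x>p\}\,dx.
\]
For $p<x\le1$ we have $|x^{3\eps}-c'|\le3\eps\log(x/p)+3\eps/|\gamma|\le C\eps(x/p)^\beta$. For $y\in[1/2,1]$ the integral is therefore at most $C_0\eps p^{-\beta}s^{\beta-\gamma'}$ in absolute value, with $C_0$ independent of $p$. Choose $p=(C_0\eps)^{1/\beta}$. Then $c'\to1$, and model $1$ lies in $\mathcal M$ with index $\gamma'$.

A procedure satisfying \eqref{eq:pac} distinguishes these models with both error probabilities at most $\delta$. By Pinsker's inequality, the Kullback--Leibler divergence between the two laws of its observations is at least $2(1-2\delta)^2$.

\emph{Part 3: reduction to one scenario.}
Let $P_0,P_1$ be the laws of the infinite sequence of draws from one scenario. For a bounded stopping time $\tau$ of this sequence, let $\mathcal K(\tau)=\KL(P_0^\tau\|P_1^\tau)$, where the superscript denotes the law of the sequence stopped at $\tau$. Suppose that
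\begin{equation}\label{eq:perdraw}
\mathcal K(\tau)\le\chi\,E_0\tau\qquad\text{for all such }\tau.
\end{equation}
Realize a procedure with at most $N$ draws by means of $N$ independent sequences and a random seed. Let $\tau_i$ be the number of draws it takes from sequence $i$. The predictive density of a draw depends only on the earlier draws of the same scenario. Hence the log-likelihood ratio is the sum over $i$ of the log-likelihood ratios of the first $\tau_i$ terms of sequence $i$. Given the seed and the other sequences, $\tau_i$ is a stopping time of sequence $i$. The total divergence is thus at most $\chi\sum_iE_0\tau_i\le\chi N$, and
\begin{equation}\label{eq:Nchi}
N\ge2(1-2\delta)^2/\chi.
\end{equation}
In proving \eqref{eq:perdraw} we may assume $\tau\ge1$, since otherwise $\tau\equiv0$.

The models agree on $\{\xi\ge p\}$. Let $\overline P_0,\overline P_1$ be their laws given $\xi<p$, and let $\overline E_0$ be expectation under $\overline P_0$. By convexity,
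\begin{equation}\label{eq:convex}
\mathcal K(\tau)\le p\,\KL(\overline P_0^{\,\tau}\|\overline P_1^{\,\tau}).
\end{equation}
Given $\xi<p$, the losses are $h_\gamma(pV)$ and $h_\gamma(pV^{\gamma'/\gamma})$, with $V$ uniform. The divergence between their laws is $\log(\gamma'/\gamma)+\gamma/\gamma'-1\le C\eps^2$. By the data processing inequality, \eqref{eq:perdraw} holds with $\chi=Cp\eps^2$. This proves the lower bound for $\gamma_0>-1/2$.

\emph{Part 4: a finite endpoint.}
Let $\gamma<0$. Both models have the endpoint $1/|\gamma|$. After an affine transformation the draws are $\mathcal N(\Delta,1)$, where $\Delta=(1/|\gamma|-X)/\sigma$. Write $P^{(x)}$ for their law given $\Delta=x$. Put
\[
\Delta_*=\frac{p^{|\gamma|}}{|\gamma|\sigma},\qquad T=[\Delta_*^{-2}]\asymp\eps^{-2|\gamma|/\beta}.
\]
We claim that
\begin{equation}\label{eq:info}
\mathcal K(\tau)\le Cp\eps^2\,\overline E_0(\tau\wedge T)/T.
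\end{equation}

For the first $T$ draws we use a coupling, as do Wang et al.\ (2022). Given $\xi<p$, the two values of $\Delta$ are $\Delta_*V^{|\gamma|}$ and $\Delta_*V^{|\gamma|-3\eps}$. They differ by at most $C\eps\Delta_*$. By Wald's identity, the divergence between $P^{(x)}$ and $P^{(x')}$ up to time $\tau\wedge T$ is $\frac12(x-x')^2E^{(x)}(\tau\wedge T)$. By convexity,
\[
\KL(\overline P_0^{\,\tau\wedge T}\|\overline P_1^{\,\tau\wedge T})\le C\eps^2\,\overline E_0(\tau\wedge T)/T.
\]

On $\{\tau>T\}$, the conditional divergence of the remaining draws is at most the divergence between the two posterior laws of $y=\Delta/\Delta_*$ after $T$ draws. Under $\overline P_0$ the posterior density on $(0,1)$ is proportional to
\[
y^{1/|\gamma|-1}\exp(zy-T\Delta_*^2y^2/2),
\]
where $z\in\mathbb R$ depends on the draws. Under $\overline P_1$ there is an extra factor $y^\zeta$, with $0<\zeta\le C\eps$. Take any $y_0>0$ and put $R=\log(y/y_0)$. With expectations under the first posterior, the divergence is
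\[
\log Ee^{\zeta R}-\zeta ER\le E(e^{\zeta R}-1-\zeta R)\le\zeta^2E[R^2(1+e^R)].
\]
We bound the last expectation uniformly in $z$. The factor $\exp(-T\Delta_*^2y^2/2)$ lies in $[e^{-1/2},1]$ and can be dropped at the price of a constant. If $z\ge-1$, take $y_0=1$. Then $R^2(1+e^R)\le2\log^2y$, which is decreasing in $y$ and so has its largest mean at $z=-1$. If $z<-1$, take $y_0=1/|z|$. Then $y/y_0$ has density at most $Cx^{1/|\gamma|-1}e^{-x}$ on $(0,\infty)$. In both cases the posterior divergence is at most $C\eps^2$.

Since $\overline P_0(\tau>T)\le\overline E_0(\tau\wedge T)/T$, the chain rule and \eqref{eq:convex} give \eqref{eq:info}.

Now $p\overline E_0\tau\le E_0\tau$, so \eqref{eq:perdraw} holds with $\chi=C\eps^2/T$. This proves the lower bound for $\gamma_0<-1/2$. If the allocation is fixed in advance, only constant $\tau$ occur, and \eqref{eq:info} allows $\chi=Cp\eps^2/T$. This proves the last assertion of the theorem.

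\emph{Part 5: the critical index.}
Let $\gamma=-1/2$ and $\ell=\log T\asymp\log(1/\eps)$. By \eqref{eq:Nchi} and \eqref{eq:info}, it suffices to prove that, for $\tau\ge1$,
\begin{equation}\label{eq:crit}
\frac{\overline E_0(\tau\wedge T)}T\le\frac{C\,E_0\tau}{\ell\log\ell}.
\end{equation}
Put $\pi(t)=P^{(0)}(\tau>t)$ and $\pi_*=\pi(\sqrt T)$. The event $\{\tau>t\}$ depends on the first $[t]$ draws, so Pinsker's inequality gives
\begin{equation}\label{eq:tv}
|P^{(x)}(\tau>t)-\pi(t)|\le x\sqrt t.
\end{equation}
The left side of \eqref{eq:crit} is therefore at most
\[
T^{-1/2}+\overline P_0(\tau>\sqrt T)\le\pi_*+2T^{-1/4}.
\]
Since $E_0\tau\ge1$, this settles the case $\pi_*\le\ell^{-2}$. Assume that $\pi_*>\ell^{-2}$. It remains to show that $E_0\tau\ge\pi_*\ell\log\ell/C$.

For $y\in[\ell/8,\ell/4]$ put
\[
x=e^{-y/2},\qquad t_-=e^y\ell^{-6},\qquad t_+=e^y(\log\ell)/136 .
\]
Then $t_-<t_+\le\sqrt T$. On $[0,\sqrt T]$ the function $-\log\pi$ is nondecreasing, with values in $[0,2\log\ell]$. The number $\log(t_+/t_-)\le7\log\ell$ does not depend on $y$. Consequently,
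\[
\int_{\ell/8}^{\ell/4}\log\frac{\pi(t_-)}{\pi(t_+)}\,dy\le14\log^2\ell .
\]
By Markov's inequality, the integrand is at most $\ell^{-1/2}$ on a set $\mathcal Y$ of measure at least $\ell/16$. For $y\in\mathcal Y$,
\[
P^{(0)}(t_-<\tau\le t_+)\le\ell^{-1/2}\pi(t_-).
\]
Let $\Lambda$ be the likelihood ratio of $P^{(x)}$ to $P^{(0)}$ for the first $[t_+]$ draws. Then $E^{(x)}\Lambda^{16}=\exp(136x^2[t_+])\le\ell$, so $P^{(x)}(\Lambda>\ell^{1/4})\le\ell^{-3}$. Hence
\[
P^{(x)}(t_-<\tau\le t_+)\le\ell^{-1/4}\pi(t_-)+\ell^{-3}.
\]
By \eqref{eq:tv}, $P^{(x)}(\tau>t_-)\ge\pi(t_-)-\ell^{-3}$. Subtracting, and using $\pi(t_-)\ge\pi_*>\ell^{-2}$, we obtain $P^{(x)}(\tau>t_+)\ge\pi_*/2$. Thus
\[
E^{(x)}\tau\ge\frac{\pi_*\log\ell}{272\,x^2},\qquad y\in\mathcal Y.
\]
In model $0$, $\Delta=2\sqrt\xi/\sigma$ has density $\sigma^2x/2$ on $(0,2/\sigma)$. Since $|dx/x|=dy/2$,
\[
E_0\tau\ge\frac{\sigma^2}4\cdot\frac{\pi_*\log\ell}{272}\cdot\frac\ell{16}.
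\]
This proves \eqref{eq:crit} and the theorem.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Broadie, M., Du, Y. and Moallemi, C. C. (2011). Efficient risk estimation via nested sequential simulation. \emph{Management Science} 57, 1172--1194.
\item Broadie, M. and Glasserman, P. (1997). Pricing American-style securities using simulation. \emph{Journal of Economic Dynamics and Control} 21, 1323--1352.
\item Bujok, K., Hambly, B. M. and Reisinger, C. (2015). Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. \emph{Methodology and Computing in Applied Probability} 17, 579--604.
\item Carpentier, A. and Valko, M. (2015). Simple regret for infinitely many armed bandits. \emph{International Conference on Machine Learning}. arXiv:1505.04627.
\item Chen (2021). Thesis, as cited in Li and Polak (2024a, 2024b).
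\item Chen, L., Li, J. and Qiao, M. (2017). Towards instance optimal bounds for best arm identification. \emph{Conference on Learning Theory}.
\item de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\item Drees, H. (1998a). On smooth statistical tail functionals. \emph{Scandinavian Journal of Statistics} 25, 187--210.
\item Drees, H. (1998b). Optimal rates of convergence for estimates of the extreme value index. \emph{Annals of Statistics} 26, 434--448.
\item \emph{Efficient nested simulation for estimating the Conditional Value-at-Risk of a conditional expectation}. Preprint, arXiv:2612.06986.
\item Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 607--617.
\item Giles, M. B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA Journal on Uncertainty Quantification} 7, 497--525.
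\item Gordy, M. B. and Juneja, S. (2010). Nested simulation in portfolio risk measurement. \emph{Management Science} 56, 1833--1848.
\item Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Annals of Statistics} 12, 1079--1084.
\item Karnin, Z., Koren, T. and Somekh, O. (2013). Almost optimal exploration in multi-armed bandits. \emph{International Conference on Machine Learning}.
\item Lan, H., Nelson, B. L. and Staum, J. (2010). A confidence interval procedure for expected shortfall risk measurement via two-level simulation. \emph{Operations Research} 58, 1481--1490.
\item Li, Y. and Polak, P. (2024a). Asymptotic normality of the Conditional Value-at-Risk based Pickands estimator. arXiv:2401.11096.
\item Li, Y. and Polak, P. (2024b). Smoothing the Conditional Value-at-Risk based Pickands estimators. arXiv:2409.15677.
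\item Morozov, V. (2022). Inference on extreme quantiles of unobserved individual heterogeneity. arXiv:2210.08524.
\item Nemirovsky, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Annals of Statistics} 3, 119--131.
\item Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance} 26, 1443--1471.
\item Segers, J. (2005). Generalized Pickands estimators for the extreme value index. \emph{Journal of Statistical Planning and Inference} 128, 381--396.
\item Wang, Y., Baharav, T. Z., Han, Y., Jiao, J. and Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. \emph{Advances in Neural Information Processing Systems}. arXiv:2211.01743.
\item \emph{Where curvature matters in adaptive estimation of nested expectations}. Preprint, arXiv:2612.50848.
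\item Yun, S. (2002). On a generalized Pickands estimator of the extreme value index. \emph{Journal of Statistical Planning and Inference} 102, 389--409.
\end{list}

\end{document}
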